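# Interprocessor delays in nonsmooth distributed recursive algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tapering stepsize $a(n)$ is known to suppress interprocessor delays in recursions driven by a Lipschitz map. We study what becomes of this principle for discontinuous maps such as subgradients. Let the delay matrices be i.i.d. in time and the stepsizes taper regularly. We show that the subgradient algorithm with bounded noise solves all Lipschitz convex problems with compact solution sets if and only if the relative ages of the components read by a processor have the same law for all processors. If each processor knows its own current component, this excludes every nonzero delay. A Gaussian perturbation of the point of evaluation, of regularly vanishing radius $b(n)$, restores convergence if $b(n)/a(n)\to\infty$ but not if this ratio is bounded. With constant parameters and delays of finite variance, $N$ steps give an error $O(N^{-2/5}\log^{1/5}N)$. No tuning of $a,b\le1$ improves the exponent $2/5$, even when a single link is late by one step.

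**Keywords.** Distributed algorithms; tapering stepsize; subgradient methods; differential inclusions; randomized smoothing.

## 1. Introduction

When the components of a recursion are computed by different processors, each processor works with old values of the other components. The classical theory is set out in Bertsekas & Tsitsiklis (1989). Borkar & Phansalkar (1994) showed that the stepsize $1/n$ suppresses very general random delays for all strict Liapunov systems with a bounded Lipschitz right hand side. Borkar (1998) extended this to asynchronous stochastic approximation. Duchi *et al* (2015) showed that, for smooth convex problems, delays with enough moments do not even change the limiting covariance.

Much less is known without continuity. Benaïm *et al* (2005) and Davis *et al* (2020) treat the undelayed case by differential inclusions, and Perkins & Leslie (2012) allow asynchronous updates. Nedić *et al* (2001) prove that delayed subgradients are harmless, but there each subgradient vector is computed at one point. Kungurtsev *et al* (2021) study a shared memory scheme for nonconvex problems. We know of no criterion that says which componentwise delays a nonsmooth algorithm can tolerate.

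The difficulty is one of scale. Near a discontinuity the iterates oscillate with amplitude of order $a(n)$. A delay moves the point of evaluation by the same order, so reducing the stepsize only rescales the picture. Two processors can therefore disagree forever about the fraction of time spent on each side. A related fact in control theory is that a sliding motion can depend on the imperfections of the switch (Utkin 1992).

We give the exact criterion for delay matrices that are i.i.d. in time, with no moment condition. Call the delays *balanced* if the rows of the delay matrix, taken modulo additive constants, all have the same law. The noise is bounded throughout, and in (a)–(c) the parameters taper as in (A1) below.

(a) Balanced delays are suppressed for every bounded measurable map. For every unbalanced law there is a convex problem with noise on which the iterates stay away from the minimizer, almost surely and from every starting point.

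(b) For a constant nonzero delay matrix with zero diagonal, convergence can fail without any noise.

(c) Borkar & Phansalkar (1994) end by proposing to evaluate the gradient at a randomly displaced point, with a radius $b(n)$ that decreases more slowly than $a(n)$. Their purpose was to filter out small valleys. We show that the same device suppresses all the delays they allow, for every bounded measurable map. For unbalanced delays, a radius $b(n)=O(a(n))$ is not enough.

(d) On Lipschitz convex problems, with constant parameters and i.i.d. delays of finite variance, this algorithm has error $N^{-2/5}$ up to a logarithm. The exponent is sharp already for one link with unit delay. Without delays the classical rate is $N^{-1/2}$ (Nemirovski *et al* 2009).

Smoothing by randomization is itself an old idea (Zames & Shneydor 1976; Ermoliev *et al* 1995; Duchi *et al* 2012). Section 2 gives the model, section 3 proves (a)–(c), and section 4 proves (d). Section 5 discusses the scope of the results.

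## 2. Problem description

Let $F:R^d\to R^d$ be bounded and Borel. Given $X(1)$, put $X(n)=X(1)$ for $n\le1$, and for $n\ge1$ let

$$X_i(n+1)=X_i(n)+a(n)Z_i(n),\qquad Z_i(n)=F_i\big(X^i(n)-b(n)\xi^i(n)\big)+\zeta_i(n).\tag{1}$$

Here $X^i(n)=(X_j(n-\tau_{ij}(n)))_{j\le d}$ is the vector read by processor $i$, and the delays $\tau_{ij}(n)$ are nonnegative integers. Let $\mathcal F_n$ be generated by $\tau(k),\xi^i(k),\zeta(k)$, $k<n$. Given $\mathcal F_n$ and $\tau(n)$, each $\xi^i(n)$ is a standard Gaussian vector. The processors may share it or draw their own. The noise $\zeta(n)$ is bounded by a constant, and $E[\zeta(n)\mid\mathcal F_n]=0$. The iteration of Borkar & Phansalkar (1994) is the case $b=0$, $\zeta=0$.

We use the following assumptions.

**(A1)** The sequence $a(n)\in(0,1]$ is nonincreasing, $\sum a(n)=\infty$, $\sum a(n)^2<\infty$ and $a(n+1)/a(n)\to1$. Either $b\equiv0$, or $b(n)>0$, $b(n)\to0$ and $b(n+1)/b(n)\to1$.

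**(A2)** There are constants $q(K)\to0$ with $P(\max_{ij}\tau_{ij}(n)>K\mid\mathcal F_n)\le q(K)$ for all $n$.

**(A3)** The matrices $\tau(n)$ have a common law, and $\tau(n)$ is independent of $\mathcal F_n$.

A uniform conditional moment bound of any positive order implies (A2), and so does (A3). Under (A3) the entries of one matrix may be arbitrarily dependent.

The *skew* of processor $i$ is the vector $(\tau_{ij}-\min_k\tau_{ik})_{j\le d}$. Under (A3), the delays are *balanced* if the $d$ skews have the same law. Here are some examples.

(i) The delays are balanced if all processors read the same vector, or if all $d^2$ delays, including the diagonal ones, are i.i.d.

(ii) A constant matrix is balanced exactly when it has the form $\tau_{ij}=\alpha_i+\gamma_j$.

(iii) Suppose that $\tau_{ii}=0$ for all $i$. The $i$-th skew is then the $i$-th row, and its $i$-th entry vanishes. Hence the delays are balanced only if they are all zero.

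Let $H_\eta(x)$ be the closed convex hull of $\{F(y):\|y-x\|\le\eta\}$. The continuous counterpart of (1) is

$$\dot x(t)\in\bigcap_{\eta>0}H_\eta(x(t)).\tag{2}$$

Interpolate the iterates linearly, placing $X(n)$ at time $\sum_{k<n}a(k)$. We say that (1) *tracks* (2) if every locally uniform limit of time shifts of this path, with shifts tending to infinity, solves (2). We write $F^b(x)=EF(x-b\xi)$, with $\xi$ standard Gaussian.

Our bookkeeping uses weighted averages, as in Wang *et al* (1997). For a sequence $e$, define

$$\mathcal Ae(1)=0,\qquad \mathcal Ae(n+1)=(1-a(n))\mathcal Ae(n)+a(n)e(n).$$

The map $\mathcal A$ is linear and order preserving. Since $\sum a(n)=\infty$, we have $\limsup\|\mathcal Ae-c\|\le\limsup\|e-c\|$ for each constant $c$. Write $e\approx e'$ if $\mathcal Ae-\mathcal Ae'\to0$.

**Lemma 1.** *Assume (A1) and fix $k\ge0$. If $e$ is bounded, then $e(n)\approx e(n-k)$. If $e(n)$ is $\mathcal F_{n+1}$-measurable and bounded by a constant, then $e(n)\approx E[e(n)\mid\mathcal F_{n-k}]$ almost surely.*

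*Proof.* If $V(n)=\sum_{l<n}a(l)g(l)$, then $\mathcal Ag=V-\mathcal AV$ by induction. So $g\approx0$ whenever $V$ converges. For $g(n)=e(n)-e(n-k)$, it converges by summation by parts. For $g(n)=e(n)-E[e(n)\mid\mathcal F_{n-k}]$, it is a sum of $k+1$ martingales bounded in $L^2$. $\square$

## 3. Main result

Assumption (A1) is in force in this section, and limits hold almost surely. The next lemma gives sufficiency. The three lemmas after it build the counterexample.

**Lemma 2.** *Suppose that (A2) holds and $b(n)/a(n)\to\infty$, or that (A3) holds and the delays are balanced. Then $Z\approx y$ for a bounded sequence $y$ such that $\operatorname{dist}(y(n),H_\eta(X(n)))\to0$ for every $\eta>0$.*

*Proof.* By lemma 1, $Z_i(n)\approx E[F_i^{b(n)}(X^i(n))\mid\mathcal F_n]$.

In the first case, $F^b$ has Lipschitz constant at most $C/b$. The conditional expectation therefore differs from $F_i^{b(n)}(X(n))$ by at most $Cq(K)+CKa(n-K)/b(n)$. Letting $n$ and then $K$ tend to infinity, we see that $Z\approx y$ with $y(n)=F^{b(n)}(X(n))$.

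In the second case, let $p_i(s,k)$ be the probability that row $i$ has skew $s$ and minimum $k$. Put $X[n,s]=(X_j(n-s_j))_{j\le d}$. The conditional expectation equals

$$\sum_{s,k}p_i(s,k)F_i^{b(n)}(X[n-k,s]).$$

For fixed $k$, (A1) gives $F^{b(n)}-F^{b(n-k)}\to0$ uniformly. Hence, by lemma 1,

$$F_i^{b(n)}(X[n-k,s])\approx F_i^{b(n)}(X[n,s]).$$

The series converges uniformly in $n$, and $\mu(s)=\sum_kp_i(s,k)$ does not depend on $i$. Thus $Z\approx y$ with $y(n)=\sum_s\mu(s)F^{b(n)}(X[n,s])$.

In both cases $y(n)$ is the integral of $F$ against a probability measure whose mass within distance $\eta$ of $X(n)$ tends to one. $\square$

Now let $\zeta(1),\zeta(2),\dots$ be i.i.d., let $\tau$ be an independent matrix with the law in (A3), and put

$$D_i=\sum_j\sum_{k=1}^{\tau_{ij}}\zeta_j(k).$$

**Lemma 3.** *If the delays are unbalanced, there is a bounded zero mean law for $\zeta$, with $\sum_j\zeta_j=0$, such that $D_1,\dots,D_d$ do not all have the same law.*

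*Proof.* Let $S$ range over the nonempty proper subsets of $\{1,\dots,d\}$, and write $z_S=\sum_{j\in S}z_j$. Let $m_i(S)$ count the $k\ge1$ with $\{j:\tau_{ij}\ge k\}=S$. The $i$-th skew is $\sum_Sm_i(S)1_S$. Consequently the power series

$$G_i(c)=E\prod_Sc_S^{m_i(S)}$$

are not all equal. Pair each $S$ with its complement and impose $c_{S^c}=\overline{c_S}$. A nonzero convergent power series in complex variables and their conjugates cannot vanish near the origin. So there is such a family $c$, with $\sum|c_S|<1$, for which the numbers $G_i(c)$ are not all equal.

Put $z_d=-\sum_{j<d}z_j$. The functions $e^{\sqrt{-1}z_S}$ are then distinct nontrivial characters of the torus $[-\pi,\pi]^{d-1}$. Give $(\zeta_1,\dots,\zeta_{d-1})$ the density

$$(2\pi)^{1-d}\Big(1+\sum_Sc_Se^{-\sqrt{-1}z_S}\Big),$$

which is real and positive. Then $Ee^{\sqrt{-1}\zeta_S}=c_S$. To centre $\zeta$, add an independent bounded vector with the opposite mean and with values in $\{z\in(2\pi\mathbb Z)^d:\sum z_j=0\}$. This leaves the $c_S$ unchanged. Conditioning on $\tau$ now gives $Ee^{\sqrt{-1}D_i}=G_i(c)$. $\square$

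Our test problems have a single kink. Let $\epsilon>0$, $0<\lambda<1$ and $w\in[0,1]^d$. Let $h(0)=0$, and let $h'(x)$ be $x$ truncated to $[-2\epsilon,2\epsilon]$. Put $\rho(u)=u^+-\lambda u$ and

$$f(x)=\sum_jh(x_j)+\epsilon\rho(w\cdot x),\qquad F_i(x)=-h'(x_i)+\epsilon w_i\big(\lambda-I\{w\cdot x>0\}\big).\tag{3}$$

The function $f$ is convex and Lipschitz, its only minimizer is $0$, and $-F(x)\in\partial f(x)$. Also $|F_i|\le3\epsilon$. Write

$$\sigma_i(n)=I\{w\cdot(X^i(n)-b(n)\xi^i(n))>0\}.$$

**Lemma 4.** *Assume (A2) and let $F$ be as in (3). For all large $n$,*

$$X_i(n+1)=(1-a(n))X_i(n)+a(n)\big[\epsilon w_i(\lambda-\sigma_i(n))+\zeta_i(n)+e_i(n)\big],\tag{4}$$

*where $|e_i|\approx0$. In particular $X_i(n)-\epsilon w_i(\lambda-\mathcal A\sigma_i(n))\to0$.*

*Proof.* Take $e_i(n)=h'(X_i(n))-h'(X^i_i(n)-b(n)\xi^i_i(n))$. Since $h'$ is bounded and Lipschitz, (A2) gives $E[|e_i(n)|\mid\mathcal F_n]\to0$. By lemma 1, $|e_i|\approx0$ and $r=\mathcal A(e_i+\zeta_i)\to0$. The increment of $X_i-r$ is

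$$a(n)\big[-h'(X_i(n))+\epsilon w_i(\lambda-\sigma_i(n))+r(n)\big].$$

For large $n$, whenever $|X_i-r|\ge3\epsilon/2$, this increment points towards zero and has size at least $a(n)\epsilon/4$. Hence eventually $|X_i(n)|<2\epsilon$, so that $h'(X_i(n))=X_i(n)$. This gives (4), and the last claim follows from the definition of $\mathcal A$. $\square$

Suppose now that the delays are unbalanced, and fix $\beta<\infty$. Take the noise of lemma 3, independent of the delays and of the $\xi^i(n)$. Let $w=(1,\dots,1)$ and $\Phi_i(v)=P(D_i<v)$. Choose the remaining constants in this order.

1. Choose a common continuity point $v^*$ at which the numbers $p_i=\Phi_i(v^*)$ are not all equal. Let $\lambda$ be their mean, and let $\eta=\max_i|\lambda-p_i|/(14d)$.
2. Choose $\delta>0$ with $|\Phi_i(v^*\pm2\delta)-p_i|\le\eta$ for all $i$. Multiplying $\zeta$, $v^*$ and $\delta$ by one large constant, arrange also that $P(\beta|w\cdot\xi|>\delta/2)\le\eta$.
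3. Choose $K\ge1$ with $P(\max\tau_{ij}>K)\le\eta$, and let $\epsilon=\eta\delta/(8dK)$.

**Lemma 5.** *With these choices, if $b(n)\le\beta a(n)$, then $\limsup|\mathcal A\sigma_i(n)-p_i|\le7d\eta$ for each $i$.*

*Proof.* Put $u(n)=\sum_jX_j(n)$, $v(n)=u(n)/a(n)$ and $\hat v(n)=u(n-K)/a(n)$. The components of the noise sum to zero, so

$$|u(n+1)-u(n)|\le3d\epsilon a(n).\tag{5}$$

On the event $\max\tau_{ij}(n)\le K$, put $D_i(n)=\sum_j\sum_{k=1}^{\tau_{ij}(n)}\zeta_j(n-k)$. On this event,

$$\big|w\cdot X^i(n)/a(n)-\hat v(n)+D_i(n)\big|\le6dK\epsilon+o(1),$$

where the $o(1)$ is deterministic. The right side is eventually below $\delta/2$. The variables $\zeta(n-K),\dots,\zeta(n-1),\tau(n)$ are independent of each other and of $\mathcal F_{n-K}$. Therefore $\pi_i(n)=E[\sigma_i(n)\mid\mathcal F_{n-K}]$ satisfies, for large $n$,

$$\Phi_i(\hat v(n)-\delta)-2\eta\le\pi_i(n)\le\Phi_i(\hat v(n)+\delta)+2\eta.$$

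Thus $\pi_i\ge p_i-3\eta$ if $\hat v\ge v^*-\delta$, and $\pi_i\le p_i+3\eta$ if $\hat v\le v^*+\delta$. Let $\chi(v)$ be $(v-v^*)/\delta$ truncated to $[-1,1]$. Checking the cases $\chi=1$, $\chi=-1$ and $|\chi|<1$, we get

$$|\pi_i(n)-p_i|\le\chi(\hat v(n))(\pi_i(n)-p_i)+6\eta.\tag{6}$$

Let $\psi(v)=\int_{v^*}^v\chi\ge0$ and $V(n)=a(n)\psi(v(n))$. The function $\psi(v)-v\chi(v)$ is bounded, and it is the derivative of $a\psi(u/a)$ with respect to $a$. Hence

$$V(n+1)=a(n)\psi\big(u(n+1)/a(n)\big)+o(a(n)),\qquad \chi(v(n))u(n)=V(n)+o(1).$$

Sum (4) over $i$, noting that $d\lambda=\sum p_i$. Since $\chi$ is $\delta^{-1}$-Lipschitz, Taylor's formula and (5) give

$$V(n+1)\le(1-a(n))V(n)+a(n)\Big[-\epsilon\chi(v(n))\sum_i(\sigma_i(n)-p_i)+\frac{5d^2\epsilon^2}{\delta}+\sum_i|e_i(n)|+o(1)\Big].$$

As $V\ge0$, it follows that

$$\limsup\mathcal A\Big(\chi(v)\sum_i(\sigma_i-p_i)\Big)\le5d^2\epsilon/\delta.$$

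By (5), replacing $v$ by $\hat v$ adds at most $3d^2K\epsilon/\delta$. The resulting bound is at most $d\eta$. By lemma 1 we may then replace $\sigma_i$ by $\pi_i$. Now (6) yields $\limsup\mathcal A(\sum_i|\pi_i-p_i|)\le7d\eta$. Since $\sigma_i\approx\pi_i$, the lemma follows. $\square$

These lemmas combine into the main result.

**Theorem 1.** *Assume (A1).*

*(a) Suppose that (A2) holds and $b(n)/a(n)\to\infty$, or that (A3) holds and the delays are balanced. Then (1) tracks (2) almost surely. If moreover $-F(x)\in\partial f(x)$, where $f$ is convex and Lipschitz with a nonempty compact set of minimizers, then the distance from $X(n)$ to this set tends to zero almost surely.*

*(b) Suppose that (A3) holds and the delays are unbalanced. Let $\beta<\infty$. There are a problem of the form (3), a bounded zero mean i.i.d. noise and a constant $c>0$, depending only on $\beta$ and the law of the delays, such that*

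$$\liminf_{n\to\infty}\|X(n)\|\ge c\quad\text{almost surely}$$

*for every $X(1)$ and all sequences satisfying (A1) and $b(n)\le\beta a(n)$.*

*Proof.* (a) Take $y$ from lemma 2. Put $r=\mathcal A(Z-y)\to0$ and $\tilde X=X-r$. Then

$$\tilde X(n+1)=\tilde X(n)+a(n)(y(n)+r(n)).$$

For each $\eta>0$, the vector $y(n)+r(n)$ is within $o(1)$ of $H_\eta(\tilde X(n))$. Any limit path $x(\cdot)$ is therefore Lipschitz, and its difference quotients over short intervals starting at $t$ lie in $H_{2\eta}(x(t))$. So it solves (2).

In the convex case, let $M$ be the Lipschitz constant of $f$. For a minimizer $x^*$ and $z\in H_\eta(x)$, the subgradient inequality gives

$$z\cdot(x-x^*)\le-(f(x)-\min f)+2M\eta.$$

Let $\Delta(n)$ be the distance from $\tilde X(n)$ to the minimizers. For large $n$,

$$\Delta(n+1)^2\le\Delta(n)^2-2a(n)\big[f(\tilde X(n))-\min f-2M\eta-\eta\Delta(n)\big]+O(a(n)^2).$$

Given $\gamma>0$, convexity and compactness provide $c'>0$ with $f(\tilde X)-\min f\ge c'\Delta$ whenever $\Delta\ge\gamma$. Take $\eta$ small. Then eventually $\Delta^2$ falls by at least $c'\gamma a(n)$ whenever $\Delta\ge\gamma$. The increments of $\Delta$ tend to zero and $\sum a(n)=\infty$, so $\limsup\Delta(n)\le\gamma$.

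(b) Lemmas 4 and 5 give $\limsup|X_i(n)-\epsilon(\lambda-p_i)|\le7d\eta\epsilon$. For some $i$ we have $|\lambda-p_i|=14d\eta$. Take $c=7d\eta\epsilon$. $\square$

Noise is what lets the proof handle every delay law. The failure also occurs without it.

**Theorem 2.** *Let $b=0$ and $\zeta=0$, and let the delay matrix be constant and nonzero, with zero diagonal. There is a problem of the form (3) on which $X(n)$ does not converge to the minimizer, for any $X(1)$ and any stepsizes satisfying (A1).*

*Proof.* We may assume that $T=\tau_{12}+\tau_{21}\ge1$. Take an irrational $\lambda\in(0,1/(14T))$. Put $\kappa=\lambda/(2T)$, $\epsilon=1$ and $w=(1,\sqrt\kappa,0,\dots,0)$. Suppose that $X(n)\to0$. By lemma 4, $\sigma_1\approx\lambda\approx\sigma_2$. We shall contradict this.

Put $s(n)=\sigma_1(n)$, $s'(n)=\sigma_2(n+\tau_{21})$ and

$$v(n)=\frac{X_1(n)+\sqrt\kappa X_2(n+\tau_{21})}{a(n)},\qquad \tilde v(n)=\frac{X_1(n)+\sqrt\kappa X_2(n-\tau_{12})}{a(n)}.$$

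Then $s'=I\{v>0\}$, $s=I\{\tilde v>0\}$, and

$$\frac{a(n+1)}{a(n)}v(n+1)=v(n)+\lambda-s(n)+\kappa(\lambda-s'(n))+o(1),\tag{7}$$

$$\tilde v(n)=v(n)-\kappa\sum_{k=1}^T(\lambda-s'(n-k))+o(1).\tag{8}$$

All statements below concern large $n$. By (8), $|v-\tilde v|<\lambda$. So when $|v|>\lambda$, the quantity $av$ moves in the direction of zero by between $\lambda a/3$ and $3a/2$. Hence $v$ enters $[-2,2]$ and stays there. The factor on the left of (7) can then be absorbed in the $o(1)$.

If $s=0$, then $v$ rises by between $\lambda/3$ and $2\lambda$. If $s=1$, it falls by at least $1-2\lambda$. It follows that eventually $v\le3\lambda$, and that $v\le-1/2$ for the $T$ steps after any time with $s=1$.

Consequently, if $-1/2<v(n)<\lambda/3$, then $s=0$ and $v<0$ at the $T$ preceding times. In that case (8) reads $\tilde v(n)=v(n)-\lambda^2/2+o(1)$. This shows that $s\le s'$ at all large times, and that $s'(n)-s(n)=1$ whenever $v(n)\in J=(0,\lambda^2/4)$.

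Since $s\le s'$, the sequence $v$ falls only from positive values. So eventually $\lambda-(1+\kappa)\le v\le3\lambda$. A point of this interval that lies in $J$ modulo $1+\kappa$ lies in $J$.

While $s=s'$, (7) is a rotation by $\lambda(1+\kappa)$ modulo $1+\kappa$, up to $o(1)$. As $\lambda$ is irrational, there is an $L$ such that any $L$ successive points of this rotation meet the middle third of $J$. Hence any $L$ successive large times include one with $s'-s=1$. By lemma 1, $\liminf\mathcal A(\sigma_2-\sigma_1)\ge1/L$, a contradiction. $\square$

## 4. Speed of convergence

We now run (1) for $N$ steps with constant parameters $a,b$. Consider all problems in which $f$ is convex and $1$-Lipschitz, $-F(x)\in\partial f(x)$, $\|\zeta(n)\|\le1$, and $\|X(1)-x^*\|\le1$ for some minimizer $x^*$. For a given delay law, let

$$\mathcal E_N(a,b)=\sup\Big\{Ef\Big(\frac1N\sum_{n=1}^NX(n)\Big)-\min f\Big\},$$

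the supremum being over these problems.

For the upper bound, assume (A3) and $E\tau_{ij}^2<\infty$. Constants $C$ depend only on $d$ and these moments. Let $N$ be large and set

$$a=N^{-3/5}(\log N)^{-1/5},\qquad b=1/(aN),\qquad\theta=a/b.\tag{9}$$

Then $aN\theta^2\log N=1$ and $N^{-1/2}\le\theta=a^2N\le1$. Put

$$W=1+\max_{n\le N+1}\|X(n)-x^*\|,\qquad Q_m=\sum_{l=1}^{N+1}\|X(l)-X(l-m)\|^2.$$

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

The function $f_b(x)=Ef(x-b\xi)$ is convex and $1$-Lipschitz, and $|f_b-f|\le Cb$. Its second and third derivatives are bounded by $C/b$ and $C/b^2$. We can write

$$X(l+1)=X(l)-a\big[\nabla f_b(X(l))+e(l)+U(l)\big],$$

where $U(l)$ is a bounded martingale difference and $\|e(l)\|\le C\theta$. By Taylor's formula,

$$e_i(l)=-\sum_{j,k}P(\tau_{ij}=k)\,\partial_{ij}f_b(X(l))\,\big(X_j(l)-X_j(l-k)\big)+O(\theta^2).\tag{10}$$

For any point $z$, convexity gives

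$$\|X(l+1)-z\|^2\le\|X(l)-z\|^2+2a\big(f_b(z)-f_b(X(l))\big)+Ca^2-2a(e(l)+U(l))\cdot(X(l)-z).\tag{11}$$

The bound $\|e\|\le C\theta$ alone would give the rate $N^{-1/3}$. We show that the first order term in (10) largely cancels along the path. The first step is to take an earlier iterate for $z$, a device used by Shamir & Zhang (2013).

**Lemma 6.** *For $m\le\theta^{-2}$, we have $\|Q_m\|_2\le C(am^2\|W\|_2+a^2Nm)$.*

*Proof.* Take $z=X(l-k)$ in (11) and sum over $l\le N$. The values of $f_b$ telescope to at most $k$ differences, each at most $2W$. Hence

$$Q_{k+1}\le Q_k+4akW+Ca^2N+Ca\theta\sqrt{NQ_k}+2a|S_k|,$$

where $S_k$ is a martingale sum with $ES_k^2\le CEQ_k$. Let $q=\max_{k\le m}\|Q_k\|_2$. Take $L^2$ norms, sum over $k$, and use $\theta\sqrt N\ge1$. This gives

$$q\le2am^2\|W\|_2+Ca^2Nm+Cam\theta\sqrt{Nq}.$$

The last term is at most $q/2+Ca^2Nm^2\theta^2$, and $m\theta^2\le1$. $\square$

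The next proof uses dyadic coarsening of a Riemann sum, in the spirit of Young (1936).

**Lemma 7.** *Fix $0<\gamma\le1$. For large $N$,*

$$E\max_{n\le N}\Big|a\sum_{l=1}^ne(l)\cdot(X(l)-x^*)\Big|\le C\big(\gamma^{-1}\|W\|_2+\gamma\|W\|_2^2\big),$$

*with $C$ independent of $\gamma$.*

*Proof.* Fix $i,j$ and $n\le N$. Put

$$\omega(l)=(X_i(l)-x_i^*)\partial_{ij}f_b(X(l)),\quad \Delta_m(l)=X_j(l)-X_j(l-m),\quad I_m=\frac1m\sum_{l=1}^n\omega(l)\Delta_m(l).$$

We have $|\omega(l)|\le CW/b$ and $|\omega(l)-\omega(l')|\le CW\|X(l)-X(l')\|/b^2$.

Write $\Delta_k(l)=\sum_{s<k}\Delta_1(l-s)$ and shift the index $l$ in each term. This gives

$$k|I_k-I_1|\le CWk^2(N\theta^2+\theta)\le CWk^2N\theta^2.$$

Recall that $aN\theta^2\le1$ and $E\tau_{ij}^2<\infty$. By (10), the absolute value in the lemma is therefore at most $CW+Ca\sum_{i,j}|I_1|$.

Since $\Delta_{2m}(l)=\Delta_m(l)+\Delta_m(l-m)$, and $\Delta_m(l)=0$ for $l\le1$,

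$$2m(I_m-I_{2m})=\sum_{l\le n-m}(\omega(l)-\omega(l+m))\Delta_m(l)+\sum_{n-m<l\le n}\omega(l)\Delta_m(l).$$

Apply the Cauchy–Schwarz inequality to the first sum. For the second sum, and for $I_m$ itself, use $|\Delta_m|/b\le1+\Delta_m^2/b^2$. We obtain

$$|I_m-I_{2m}|\le CW\Big(1+\frac{Q_m}{mb^2}\Big),\qquad |I_m|\le CW\Big(\frac Nm+\frac{Q_m}{mb^2}\Big).$$

Let $m_0$ be the largest power of two not exceeding $\gamma\theta^{-2}$. Summing over $m=1,2,4,\dots,m_0$ gives, uniformly in $n$,

$$a|I_1|\le CW\Big(\gamma^{-1}+\sum_m\frac{aQ_m}{mb^2}\Big).$$

By lemma 6, the $m$-th summand has $L^2$ norm at most $C(m\theta^2\|W\|_2+aN\theta^2)$. There are $O(\log N)$ summands, so their total is at most $C(\gamma\|W\|_2+1)$. One more use of the Cauchy–Schwarz inequality finishes the proof. $\square$

For the lower bound we drop (9).

**Lemma 8.** *Let $d=2$ and $\tau_{12}=1$, the other delays being zero. There is an absolute constant $c>0$ such that, for $0<a\le1$ and $0\le b\le1$,*

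$$\mathcal E_N(a,b)\ge c\min\{1,\ b+a^2/b^2\},$$

*where $a^2/0=\infty$.*

*Proof.* Let $\Psi$ be the standard normal distribution function. Put $v^*=-1/2$, $\lambda=\Psi(v^*)$ and $\kappa=\Psi''(v^*)/32>0$. Let $\epsilon,\theta_0\le1/4$ be small absolute constants, fixed below. Put

$$B=\max\{\sqrt2\,b,\ a/\theta_0\},\qquad\theta=a/B.$$

Let $\tilde\rho$ be $\rho(u)=u^+-\lambda u$ convolved with the centred normal law of variance $B^2-2b^2$. In the coordinates $u=x_1+x_2$ and $z=x_2-x_1$, take

$$f=\epsilon\big[\tilde\rho(u)+\kappa\theta^2(z+1)^+\big].$$

This function is convex and $1$-Lipschitz. Start at $u=Bv^*$, $z=0$. The minimizer $u=v^*\sqrt{B^2-2b^2}$, $z=-1$ is within distance one. Let $\zeta(n)=(r(n),-r(n))/2$, with independent fair signs $r(n)$.

Write $Z_i=\zeta_i+\epsilon G_i$, so that $|G_i|\le2$. Put

$$v_1(n)=(X_1(n)+X_2(n-1))/B,\qquad v_2(n)=(X_1(n)+X_2(n))/B.$$

Then $|v_1-v_2|\le\theta$, and

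$$\big|E[G_i(n)\mid\mathcal F_n]-\lambda+\Psi(v_i(n))\big|\le\kappa\theta^2,\tag{12}$$

$$v_2(n+1)=v_2(n)+\epsilon\theta(G_1(n)+G_2(n)),\qquad v_1(n+1)=v_2(n)+\theta\big(r(n)/2+\epsilon G_1(n)\big).$$

Let $y=v_2-v^*$. We have $y(\Psi(v_2)-\lambda)\ge c\min\{y^2,|y|\}\ge c(\sqrt\theta|y|-\theta)$. For small $\theta_0$, (12) thus gives

$$Ey(n+1)^2\le Ey(n)^2-c\epsilon\theta^{3/2}E|y(n)|+C\epsilon\theta^2.$$

Since $y(1)=0$, it follows that

$$\sum_{l=1}^nE|y(l)|\le Cn\sqrt\theta\quad\text{for every }n.\tag{13}$$

By (12), $E[G_1(l)-G_2(l)\mid\mathcal F_l]=O(\theta)$. Expanding $\Psi$ about $v_2(l)$, we get

$$E\Big[\Psi(v_1(l+1))-\tfrac12\Psi(v_2(l))-\tfrac12\Psi(v_2(l+1))\,\Big|\,\mathcal F_l\Big]=\theta^2\Big(\tfrac18\Psi''(v_2(l))+O(\epsilon+\theta)\Big).$$

Sum over $l<n$, and use (13) and $v_1(1)=v_2(1)$. For small enough $\epsilon$ and $\theta_0$,

$$\sum_{l=1}^nE\big[\Psi(v_1(l))-\Psi(v_2(l))\big]\ge2\kappa\theta^2(n-1)-\tfrac12.$$

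Together with (12), this shows that

$$Ez(n+1)=a\epsilon\sum_{l=1}^nE[G_2(l)-G_1(l)]\ge-a\epsilon\ge-\tfrac14.$$

The second term of $f$ therefore contributes an expected error of at least $3\epsilon\kappa\theta^2/4$ at the averaged iterate. If $\theta=\theta_0$, we are done. Otherwise $B=\sqrt2\,b$ and $\tilde\rho=\rho$. By (13), for small $\theta_0$ the averaged iterate has $Eu\le-B/4$. Since $\rho(u)\ge-\lambda u$, the first term contributes at least $\epsilon\lambda B/4$. $\square$

**Theorem 3.** *Under (A3) with $E\tau_{ij}^2<\infty$, the parameters (9) give*

$$\mathcal E_N(a,b)\le CN^{-2/5}(\log N)^{1/5}$$

*for all large $N$, where $C$ depends only on $d$ and these moments. If $d=2$, $\tau_{12}=1$ and the other delays are zero, then $\mathcal E_N(a,b)\ge cN^{-2/5}$ for all $0<a\le1$ and $0\le b\le1$, with an absolute constant $c>0$.*

*Proof.* Sum (11) over $l\le n$ with $z=x^*$, and replace $f_b$ by $f$ at a cost $CaNb=C$. By Doob's inequality, the expected maximum over $n\le N$ of the martingale term is at most $Ca\sqrt N\|W\|_2\le C\|W\|_2$. With lemma 7, we get

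$$\|W\|_2^2+a\sum_{l=1}^NE[f(X(l))-\min f]\le C\big(1+\gamma^{-1}\|W\|_2+\gamma\|W\|_2^2\big).$$

The norm $\|W\|_2$ is finite because the increments are bounded. Fix $\gamma$ with $C\gamma\le1/2$. Then $\|W\|_2$, and with it the right side, is bounded by a constant. By convexity, $\mathcal E_N(a,b)\le C/(aN)$, which is the upper bound.

For the lower bound, take $f(x)=\mu|x_1|$ with $\mu=\min\{1,1/(2aN)\}$, no noise, and $X(1)=(1,0)$. The first component stays at least $1/2$, so $\mathcal E_N(a,b)\ge\mu/2$. Since

$$(aN)^{-2}\cdot b^2\cdot(a^2/b^2)=N^{-2},$$

one of the numbers $1/(aN)$, $b$, $a^2/b^2$ is at least $N^{-2/5}$. Lemma 8, which also covers $b=0$, completes the proof. $\square$

## 5. Concluding remarks

(i) The tracking statement in theorem 1(a) needs neither convexity nor a gradient structure. A bounded run that tracks (2) has an internally chain transitive limit set (Benaïm *et al* 2005). The Liapunov criteria of that paper thus become available under all delays satisfying (A2), provided $b(n)/a(n)\to\infty$. The processors need no time stamps, no shared random numbers and no knowledge of the delay law.

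(ii) The lower bound in theorem 3 concerns the averaged iterate of (1) with constant parameters. It is not a bound for all algorithms. For instance, processors that know an upper bound on the delays can pause that long between updates and so reproduce the undelayed iteration.

(iii) We have not settled whether the logarithm in theorem 3 is needed, or whether the noise in theorem 1(b) can be removed for every unbalanced law. The exact criterion for delays that are correlated in time is also left open.
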